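\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage{times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\argmin}{\mathop{\mathrm{argmin}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\x}{x^\star}

\title{Stability, Inertia, and Nested Online-to-Batch Conversions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The anytime online-to-batch conversion minimizes a convex function along a path of queries whose position changes slowly. We determine how slowly the \emph{velocity} of such a path can change. Rescale time to $[0,1]$, and consider the smallest $\beta$-H\"older constant of the velocity that allows a deterministic first-order method to reach accuracy $\epsilon$ in high dimension. This constant is polylogarithmic in $1/\epsilon$ for $\beta<1/2$, and is $\epsilon^{-(2\beta-1)+o(1)}$ for $\beta>1/2$. Our main result is that at $\beta=1/2$ it equals
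\[
\exp\Big((1+o(1))\sqrt{\ln(1/\epsilon)\,\ln\ln(1/\epsilon)}\Big).
\]
The lower bound permits exact gradients and any number of queries. The matching method needs only $O(\epsilon^{-2})$ noisy gradients. Finally, when every query must converge at the optimal rate, we show that the original conversion applied to gradient descent has optimal worst-case velocity changes at every time scale, while a different learner reaches exponent $1/2$ on average.
\end{abstract}

\section{Stability of Iterates}

Our task is to minimize a $1$-Lipschitz convex function $\cL$ over the unit ball from subgradients that may be noisy. The anytime online-to-batch conversion of \citet{cutkosky} runs an online learner with iterates $w_t$ and queries the running averages $x_t=\frac1t\sum_{i\le t}w_i$; see also \citet{ns}. The error of each $x_t$ is then bounded by the average regret. The queries are also \emph{stable}: their velocity $v_t=x_t-x_{t-1}$ has norm $O(1/t)$. Cutkosky uses this to predict each gradient of a smooth loss from the previous one, which yields faster rates. Those rates have since been made optimal \citep{kavis,joulani}, and the conversion has been generalized \citep{defazio}.

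We ask how far the stability itself can be improved. A path that crosses the ball in $T$ steps must reach speed of order $1/T$, so the next quantity to control is the change in velocity:
\begin{equation}\label{eq:rough}
\|v_t-v_s\|\le \frac{\Lambda}{T}\Big(\frac{t-s}{T}\Big)^{\beta}\qquad\text{for all }s<t\le T.
\end{equation}
Under (\ref{eq:rough}), linear extrapolation predicts the query $\tau$ steps ahead to within $\Lambda(\tau/T)^{1+\beta}$. One round of averaging gives $\beta=0$ after a warm-up, and one might hope that a second round gives $\beta=1$. Condition (\ref{eq:rough}) also describes optimization with inertia, in which the point being measured cannot turn sharply.

Let $\Lambda^\star_\beta(\epsilon)$ be the smallest $\Lambda$ compatible with accuracy $\epsilon$, with no limit on $T$. We prove that, as $\epsilon\to0$,
\begin{equation}\label{eq:main}
\Lambda^\star_\beta(\epsilon)=
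\begin{cases}
(\ln(1/\epsilon))^{\Theta(1)} & 0<\beta<1/2,\\[2pt]
\exp\big((1+o(1))\sqrt{\ln(1/\epsilon)\ln\ln(1/\epsilon)}\big) & \beta=1/2,\\[2pt]
\epsilon^{-(2\beta-1)+o(1)} & 1/2<\beta\le1.
\end{cases}
\end{equation}
For comparison, the usual step-size bound for the anytime conversion of gradient descent gives $\Lambda=O(\epsilon^{-\beta})$ after a warm-up.

The closest earlier work concerns a single spatial scale. \citet{ball} showed that about $r^{-2/3}$ calls to an oracle that optimizes over balls of radius $r$ are necessary and sufficient, with a lower bound built on the chain of \citet{nemirovski}. Our threshold $1+\beta=3/2$ is the same exponent. Other work bounds the number of switches or the total movement of an online learner \citep{sherman,wang}, or derives optimization rates from movement bounds \citep{mrg}. We know of no earlier lower bound under (\ref{eq:rough}), which constrains all scales at once.

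We first adapt the classical chain, which gives the lower bounds in the first and last lines of (\ref{eq:main}) (Section \ref{sec:chain}). At $\beta=1/2$ it gives only $\Omega(\ln(1/\epsilon))$. Our main construction is a recursive adversary that exploits overshooting at many scales (Section \ref{sec:barrier}). We match it, including the constant in the exponent, by nesting the anytime conversion inside itself (Section \ref{sec:nested}). We then turn to methods that must be accurate at every query (Section \ref{sec:anytime}).

\subsection{Notation and Definitions}

The domain $D$ is the unit ball of an infinite-dimensional Hilbert space. The lower bounds use finitely many directions, so they also hold in sufficiently large finite dimension. The upper bounds hold on any closed convex subset of the ball. An \emph{instance} is a $1$-Lipschitz convex $\cL$ with an oracle that returns $\cL(x)$ and a subgradient of norm at most $1$. A \emph{stochastic oracle} returns only a vector $g$ with $\|g\|\le1$ whose conditional mean is a subgradient. The \emph{error} of $x$ is $\cL(x)-\cL(\x)$, where $\x$ minimizes $\cL$ on $D$.

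A \emph{method} chooses each query $x_t\in D$ as a deterministic function of the previous answers. We set $v_t=0$ for $t\le1$. The \emph{$\beta$-roughness} of $x_1,\dots,x_T$ is the least $\Lambda$ satisfying (\ref{eq:rough}). Formally, $\Lambda_\beta^\star(\epsilon)$ is the infimum of those $\Lambda$ for which there are a horizon $T$ and a method that, on every instance, has $\beta$-roughness at most $\Lambda$ and error at most $\epsilon$ at $x_T$. We write $z_+=\max(z,0)$ and
\[
S(\epsilon)=\sqrt{\ln(1/\epsilon)\ln\ln(1/\epsilon)}.
\]

Our adversaries build $\cL$ as the maximum of a growing list of affine \emph{pieces}. A unit vector drawn at time $t$ is \emph{fresh} if it is orthogonal to $x_1,\dots,x_t$ and to all vectors drawn earlier.

\section{Chains}\label{sec:chain}

We begin with a version of Nemirovski's chain whose offsets adapt to the path. Divide the query times into consecutive periods $1,\dots,N$. Choose $b_k>0$ with $\sum_k b_k^2\le1$, and put $h_1=\min_k b_k$. The list initially contains the zero function. At the first query of period $k$, draw a fresh $e_k$ and list the piece
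\[
h_k\big(1+\langle e_k,x\rangle/b_k\big).
\]
When the period ends, let $\delta_k$ be the largest value of $|\langle e_k,x_t\rangle|$ during it, and set $h_{k+1}=h_k(1-\delta_k/b_k)_+$. Answer each query using the earliest listed piece that attains the current maximum.

\begin{lemma}\label{lem:chain}
These answers come from a single instance with minimum $0$, on which every query has error at least $h_1\prod_k(1-\delta_k/b_k)_+$.
\end{lemma}
\begin{proof}
The final maximum is nonnegative and $1$-Lipschitz, and it vanishes at $-\sum_kb_ke_k\in D$. At a query in period $k$, the current maximum is at least $h_{k+1}$. A later piece $k'$ takes the value $h_{k'}\le h_{k+1}$ there, so it does not change the answer.
\end{proof}

\begin{theorem}\label{thm:chain}
For $0<\beta\le1$ we have $\Lambda^\star_\beta(\epsilon)=\Omega\big((\ln(1/\epsilon))^{1/2+\beta}\big)$ and $\Lambda^\star_\beta(\epsilon)=\Omega(\epsilon^{-(2\beta-1)})$.
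\end{theorem}
\begin{proof}
Use at most $N$ periods of length at most $\lceil T/N\rceil$, with $b_k=N^{-1/2}$. At the start of period $k$, the position and velocity are orthogonal to $e_k$. Thus (\ref{eq:rough}) gives $\delta_k\le\Lambda N^{-1-\beta}$, and
\[
\epsilon\ge N^{-1/2}\big(1-\Lambda N^{-1/2-\beta}\big)_+^N .
\]
Taking $N=\lfloor\frac12\log_2(1/\epsilon)\rfloor$ forces $\Lambda\ge N^{1/2+\beta}/2$. Taking $N=\lfloor1/(4\epsilon^2)\rfloor$ forces $\Lambda\ge N^{\beta-1/2}/2$.
\end{proof}

\section{The Lower Bound at the Threshold}\label{sec:barrier}

In this section $\beta=1/2$. After rescaling space, we may work with \emph{tame} sequences, meaning infinite sequences in the Hilbert space with $\|v_t-v_s\|\le\sqrt{t-s}$ for all $s<t$. In $n$ steps, a tame sequence can travel about $n^{3/2}$ in a fresh direction. We will hide a good point for $n$ steps at a much smaller distance.

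\subsection{Barriers}

Consider a strategy that can be started at any time against any tame sequence, and then runs for $n$ steps. At each step it sees $x_t$, may draw fresh vectors, and may list finitely many pieces whose slopes lie in the span of the vectors it has drawn. Let $\phi_t$ be the maximum of its list after step $t$, and let $\phi$ be the final maximum.

Put $R=\rho n^{3/2}$, and say that two points are \emph{near} if their distance is at most $R/\kappa^3$. The strategy is an \emph{$(n,\rho,\kappa)$-barrier} if the following always hold, however the fresh vectors are selected.
\begin{itemize}
\item[(B1)] For each of its steps $t$ and each $x$ near $x_t$, we have $\phi(x)=\phi_t(x)\ge1$.
\item[(B2)] For each $x$ near $0$, we have $\phi(x)\le2$.
\item[(B3)] Some $u$ in the span of its vectors has $\|u\|\le R$ and $\langle a,u\rangle\le-1$ for every listed slope $a$.
\item[(B4)] Every listed slope has norm at most $\kappa/R$.
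\end{itemize}
By (B2) and (B3), $\phi(2u)\le0$. By freshness and (B2), $\phi\le2$ near every query made before the barrier starts. Call $(\rho,\kappa)$ \emph{attainable} if $\kappa\ge2$ and an $(n,\rho,\kappa)$-barrier exists for every $n\in\{1,2,4,\dots\}$.

The pair $(4,2)$ is attainable. Draw one fresh $e$ at the first step and list $3/2+\langle e,x\rangle/R$. Tameness gives $|\langle e,x_t\rangle|\le n^{3/2}=R/4$ throughout, and $u=-Re$ satisfies (B3).

To reduce $\rho$, we make the method travel along one direction, on which we place $\ell$ hinges with slopes $2,4,\dots,2^\ell$. The hinges let us run many short barriers in succession. Each short barrier forces us to move some hinges forward, and the function stays high until all of them have moved far. The method would like to sweep all the hinges along together. We prevent this by occasionally running a longer barrier. During it, inertia carries the method past the hinges, which must then catch up one at a time.

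\begin{lemma}\label{lem:amplify}
Let $m\ge256$ and $\rho\le4$ be integer powers of two. If $(\rho,\kappa)$ is attainable, then so is
\[
\rho'=\frac{64\rho}{m},\qquad \kappa'=\frac{m^{2m+3}}{\rho'}\,\kappa .
\]
\end{lemma}
\begin{proof}
Fix $n$ and set
\[
R=\rho'n^{3/2},\qquad \ell=2m\log_2m,\qquad P=64/\rho'^2,\qquad N=Pm^4 .
\]
Then $P$ and $N$ are powers of two, and $\kappa'\ge2^{\ell+5}\sqrt N\kappa$. In this proof, ``near'' refers to the distance $R/\kappa'^3$.

\paragraph{Small $n$.} Suppose $n<N$. At the $i$th step, draw a fresh $e_i$ and list $2-\frac{i}{n+1}+\frac{\sqrt n}{R}\langle e_i,x\rangle$. At the $i$th query, this piece exceeds both $1$ and all later pieces by at least $\frac1{n+1}$. Moving to a near point changes each piece by at most $\sqrt n/\kappa'^3\le\frac1{2(n+1)}$. This proves (B1) and (B2). The vector $u=-R\sum_ie_i/\sqrt n$ gives (B3), and (B4) holds because $\sqrt n\le\kappa'$.

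\paragraph{The schedule.} From now on $n\ge N$. Put
\[
\sigma=\frac nN,\qquad \Delta=\frac{m\sigma}{32n}=\frac1{32Pm^3}.
\]
Divide the $n$ steps into $P$ \emph{rounds}, and each round into $m$ \emph{cycles}. A cycle consists of one \emph{long slot} of $m\sigma$ steps followed by $m^3-m$ \emph{short slots} of $\sigma$ steps each.

At the first step, draw a fresh $e$ and define $\lambda(x)=2\langle e,x\rangle/R$. During the $k$th slot, run a barrier with parameters $(\rho,\kappa)$ for the length of that slot, and call its function $\psi_k$. The spans used by different slots are orthogonal to each other and to $e$.

\paragraph{The hinges.} We maintain positions $q_1,\dots,q_\ell$, all initially equal to $\Delta$. Using their values at the start of slot $k$, define
\[
V_k(z)=\sum_{j=1}^\ell2^j(z-q_j)_+ .
\]
When the slot ends, set $\lambda^-=\min_t\lambda(x_t)-\Delta$ and $\lambda^+=\max_t\lambda(x_t)+\Delta$, where $t$ ranges over the slot. Let $i$ be the largest index with $q_i\le\lambda^--2\Delta$, or $i=0$ if there is none. Update the positions as follows.
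\begin{itemize}
\item If $i\ge1$, \emph{push} hinge $i$ to $q_i+2\Delta$.
\item \emph{Drag} each hinge $j>i$ with $q_j<\lambda^+$ to $\min(q_j+\Delta,\lambda^+)$.
\end{itemize}
Hinges only move forward, so $V_{k+1}\le V_k$. Every move ends at or below $\lambda^+$, and every drag starts above $\lambda^--2\Delta$. We claim that
\begin{equation}\label{eq:hinge}
V_{k+1}(z)\le V_k(z-\Delta)\qquad\text{for }z\in[\lambda^-,\lambda^+].
\end{equation}
Indeed, consider $V_{k+1}(z)-V_k(z-\Delta)$ term by term. Each $j>i$ contributes at most $0$. If $i\ge1$, hinge $i$ contributes $-2^i\Delta$, and the lower hinges contribute at most $\sum_{j<i}2^j\Delta\le 2^i\Delta$.

\paragraph{Some hinge moves at most $7/8$.} It suffices to show that the hinges move at most $7\ell/(8P)$ in total during each round. Pushes contribute at most $2m^4\Delta\le\ell/(8P)$. We show that drags contribute at most $3\ell/(4P)$.

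By tameness, $\lambda(v_t)$ varies within a round by at most $(2/R)\sqrt{n/P}=1/(4n)$. Hence one of two cases applies.

\emph{Case 1: $\lambda(v_t)\le1/(2n)$ throughout the round.} Fix a hinge, and let $\lambda^-$ refer to the first slot of the round in which it is dragged. That drag starts above $\lambda^--2\Delta$ and has length at most $\Delta$. All later drags in the round end at or below $\lambda^-+2\Delta+1/(2P)$. The hinge is therefore dragged at most $5\Delta+1/(2P)\le3/(4P)$.

\emph{Case 2: $\nu\le\lambda(v_t)\le2\nu$ throughout the round, for some $\nu\ge1/(4n)$.} Put $b=\nu\sigma$, so that $mb\ge8\Delta$. For a given cycle, let $\lambda_0$ be the value of $\lambda$ at its first query. Call a hinge \emph{old} in this cycle if it starts the cycle at or below $\lambda_0+\Delta$.

Since $\lambda(x_t)$ increases, a hinge dragged in one cycle is old in all later cycles of the round. So drags of hinges that are not old total at most $\ell m^3\Delta$. Drags in long slots total at most $\ell m\Delta$. Together these contribute at most $\ell/(16P)$.

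It remains to consider old hinges in the short slots of one cycle. After the long slot, such a hinge is at or below $\lambda_0+3\Delta$. Suppose its next drag occurs in the $s$th short slot. That drag starts above $\lambda_0+(m+s-1)b-3\Delta$. During the preceding short slots, the hinge must therefore have been pushed at least
\[
(m+s-1)b-6\Delta\ge sb .
\]
All pushes in the first $2^{r+1}$ short slots total at most $2^{r+2}\Delta$. Thus at most $4\Delta/b$ old hinges have $2^r\le s<2^{r+1}$. As $s<m^3$, at most $(12\Delta/b)\log_2m$ old hinges are dragged in the short slots. Their drags lie inside $[\lambda_0+\Delta,\lambda_0+\Delta+2m^3b]$. Over the $m$ cycles, they contribute at most
\[
m\cdot\frac{12\Delta\log_2m}{b}\cdot2m^3b=\frac{3\ell}{8P}.
\]
Since $1/16+3/8\le3/4$, this completes Case 2. Summing over rounds, some hinge ends at a position $q\le\Delta+7/8\le1-\Delta$.

\paragraph{The function.} Define
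\begin{equation}\label{eq:phi}
\phi(x)=2-\Delta-\lambda(x)+\max_kV_k\Big(\lambda(x)+\Delta\big(\psi_k(x)-2\big)\Big).
\end{equation}
The function $V_k$ is known at the start of slot $k$. It is a maximum of finitely many affine functions with slopes $A\in[0,2^{\ell+1}]$. Each piece of $\psi_k$, with slope $a$, thus gives finitely many pieces of $\phi$, which we list at the same step. Their slopes have the form
\begin{equation}\label{eq:slope}
(A-1)\frac{2e}{R}+A\Delta a .
\end{equation}
The barrier in slot $k$ has radius $R_k\ge\rho\sigma^{3/2}\ge R/N^{3/2}$. Hence points that are near for $\phi$ are also near for every $\psi_k$. Moreover, $\lambda$ differs by at most $2/\kappa'^3\le\Delta$ between near points.

For (B1), let $t$ lie in slot $k$, let $x$ be near $x_t$, and put $z=\lambda(x)\in[\lambda^-,\lambda^+]$. The value $\psi_k(x)$ is already final at step $t$ and is at least $1$. So the $k$th term of the maximum in (\ref{eq:phi}) is final, and by (\ref{eq:hinge}) it is at least $V_k(z-\Delta)\ge V_{k+1}(z)$. For $k'>k$ we have $\psi_{k'}(x)\le2$, so the $k'$th term is at most $V_{k'}(z)\le V_{k+1}(z)$. This proves $\phi(x)=\phi_t(x)$. Also $V_{k+1}(z)\ge z-q$, so $\phi(x)\ge2-\Delta-q\ge1$.

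For (B2), let $x$ be near $0$. Then $|\lambda(x)|\le\Delta$ and all $\psi_k(x)\le2$. Every term of the maximum vanishes, and $\phi(x)\le2$.

For (B3), let $u_k$ be the vector supplied by slot $k$, and set $u=\frac R2e+\frac1\Delta\sum_ku_k$. Its inner product with (\ref{eq:slope}) is at most $(A-1)-A=-1$. The cubes of the slot lengths in one cycle sum to at most $2m^3\sigma^3$, so
\[
\|u\|^2\le\frac{R^2}4+\frac{\rho^2\cdot Pm\cdot2m^3\sigma^3}{\Delta^2}=\frac{R^2}4+\frac{2048\rho^2n^3}{m^2}=\frac{3R^2}4 .
\]

For (B4), the norm of (\ref{eq:slope}) is at most
\[
2^{\ell+1}\Big(\frac2R+\frac{\Delta\kappa}{\rho\sigma^{3/2}}\Big)=\frac{2^{\ell+2}(1+\sqrt N\kappa)}{R}\le\frac{\kappa'}R.\qedhere
\]
\end{proof}

\subsection{From Barriers to Instances}

Each application of Lemma \ref{lem:amplify} brings the hidden point closer and makes the function steeper. Balancing these effects gives our main lower bound.

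\begin{theorem}\label{thm:lower}
$\Lambda^\star_{1/2}(\epsilon)\ge\exp\big((1-o(1))S(\epsilon)\big)$.
\end{theorem}
\begin{proof}
Let $(\rho,\kappa)$ be attainable, and suppose a method with horizon $T$ has $\frac12$-roughness at most $1/(6\rho)$ on every instance. We first construct an instance on which all its queries have error at least $1/(6\kappa)$.

Put $a=1/(6\rho T^{3/2})$, and choose a power of two $n\in[T,2T)$. With $R=\rho n^{3/2}$ we have $1/6\le aR\le1/2$. Run an $(n,\rho,\kappa)$-barrier on the points $x_t/a$. Answer query $t$ with the value and least-norm subgradient of $x\mapsto\frac{aR}\kappa\phi_t(x/a)$.

Any tame prefix extends to a tame sequence by continuing at constant velocity. Letting the barrier finish on this extension gives
\[
\cL(x)=\frac{aR}{\kappa}\,\phi(x/a).
\]
This function is $1$-Lipschitz by (B4), and it agrees with all answers so far by (B1). The method's roughness guarantee on this instance shows that its next query keeps the prefix tame. By induction, we obtain such an $\cL$ for all $T$ queries. We have $2au\in D$ and $\cL(2au)\le0$, while $\cL(x_t)\ge aR/\kappa\ge1/(6\kappa)$.

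Now apply Lemma \ref{lem:amplify} $J$ times, starting from $(4,2)$. The resulting pair satisfies
\[
\rho=4(64/m)^J,\qquad \ln\kappa\le\ln2+J(2m+3)\ln m+\frac{J(J+1)}2\ln m .
\]
Let $Z=\ln(1/\epsilon)$ and fix $\eta\in(0,1)$. Choose $m$ within a factor two of $\sqrt Z/\ln^2Z$, and put $J=\lfloor2(1-\eta)\sqrt{Z/\ln Z}\rfloor$. Then $\ln m=(\frac12-o(1))\ln Z$ and $Jm\ln m=o(Z)$, so
\[
\ln\kappa\le\big((1-\eta)^2+o(1)\big)Z,\qquad \ln\frac1{6\rho}=(1-\eta-o(1))S(\epsilon).
\]
For small $\epsilon$ we get $1/(6\kappa)>\epsilon$, and hence $\Lambda^\star_{1/2}(\epsilon)\ge1/(6\rho)$. Let $\eta\to0$.
\end{proof}

Since (B1) holds on neighborhoods, we can smooth the instance locally, as in \citet{gn}. Thus smoothness of the loss does not remove the obstruction.

\begin{corollary}\label{cor:smooth}
If instances are restricted to losses that are also $1$-smooth, accuracy $\epsilon$ still requires $\frac12$-roughness $\exp\big((\frac12-o(1))S(\epsilon)\big)$.
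\end{corollary}
\begin{proof}
In the preceding proof, put $h=1/(6\kappa^3)$ and replace each function $f$ used to answer queries, as well as $\cL$, by
\[
\tilde f(x)=\min_y\ hf(y)+\tfrac12\|x-y\|^2 .
\]
This is convex, $1$-Lipschitz and $1$-smooth. The minimizing $y$ lies within $h\le aR/\kappa^3$ of $x$, and the gradient is $x-y$. By (B1), the answers remain consistent and $\tilde\cL(x_t)\ge h/(6\kappa)$. Also $\tilde\cL(2au)\le0$. The error is thus at least $1/(36\kappa^4)$, and we choose the parameters with $Z=\frac14\ln(1/\epsilon)$.
\end{proof}

\section{Nested Online-to-Batch}\label{sec:nested}

We now match these lower bounds. Under (\ref{eq:rough}), moving a distance $d$ from rest to rest takes time proportional to $d^{1/(1+\beta)}$. This cost is concave, so we want queries that make a few large moves and many very small ones. We get them from a conversion indexed by a tree.

The nodes of the tree are intervals of integers. The root is $[1,n]$, the leaves are singletons, and every other node is partitioned into at least two consecutive children. If $I'$ is a child of $I$ and $p$ elements of $I$ precede $I'$, the \emph{share} of $I'$ is $s(I')=|I'|/(p+|I'|)$.

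\begin{algorithm}[h]
\caption{Nested Online-to-Batch}\label{alg:nested}
\begin{algorithmic}
\STATE {\bfseries Input:} An online learner on $D$ and a tree on $[1,n]$.
\FOR{$t=1$ {\bfseries to} $n$}
\STATE Obtain $w_t$ from the learner and set $z_t^{\{t\}}\gets w_t$.
\FOR{each child $I'$ and parent $I$ on the path from $\{t\}$ to the root}
\STATE Let $\bar w$ be the average of $w$ over the part of $I$ preceding $I'$ (unused if that part is empty).
\STATE $z_t^I\gets(1-s(I'))\bar w+s(I')z_t^{I'}$.
\ENDFOR
\STATE Query $y_t=z_t^{[1,n]}$, receive $g_t$, and give the loss $\langle g_t,\cdot\rangle$ to the learner.
\ENDFOR
\end{algorithmic}
\end{algorithm}

At the last time $t$ of a node $I$, the point $z_t^I$ is the average of $w$ over $I$. A tree of depth one gives exactly the anytime conversion with unit weights. The next theorem shows that nesting costs nothing in the final error. Its auxiliary functions are contractions of the kind used by \citet{dn}.

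\begin{theorem}\label{thm:nested}
For any tree, any $G_t\in\partial\cL(y_t)$ and any $u\in D$,
\[
n\big(\cL(y_n)-\cL(u)\big)\le\sum_{t=1}^n\langle G_t,w_t-u\rangle .
\]
\end{theorem}
\begin{proof}
We prove this for all convex $\cL$ by induction on the tree. For a leaf it is the subgradient inequality. Otherwise, let $I_1,I_2,\dots$ be the children of the root. Put $p_i=|I_1|+\dots+|I_i|$, let $\bar w_i$ be the average of $w_1,\dots,w_{p_i}$, and define
\[
f_i(z)=\frac1{|I_i|}\Big[p_i\,\cL\Big(\frac{p_{i-1}\bar w_{i-1}+|I_i|z}{p_i}\Big)-p_{i-1}\cL(\bar w_{i-1})\Big],
\]
omitting terms with $p_0=0$. Then $f_i$ is convex, $f_i\le\cL$, and $G_t\in\partial f_i(z_t^{I_i})$ for $t\in I_i$. The induction hypothesis for $f_i$ gives
\[
p_i\cL(\bar w_i)-p_{i-1}\cL(\bar w_{i-1})-|I_i|\cL(u)\le\sum_{t\in I_i}\langle G_t,w_t-u\rangle .
\]
Sum over $i$.
\end{proof}

\subsection{A Damped Learner}

Theorem \ref{thm:nested} can also be read in reverse: up to noise, regret against $\x$ cannot be negative. A learner whose regret falls whenever it oscillates therefore cannot oscillate much. We obtain one by adding proximal terms at all dyadic lags. Damping at several time scales also appears in aggregated momentum \citep{lucas}.

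Let $c_j=2^{-j}(j+1)^{-2}$ for $j\ge0$, and let $\gamma_t>0$ be nondecreasing. Starting from any $w_1\in D$, define
\begin{equation}\label{eq:learner}
w_t=\argmin_{w\in D}\ \langle g_{t-1},w\rangle+\frac{\gamma_t}2\sum_{2^j<t}c_j\|w-w_{t-2^j}\|^2,
\qquad E_t=\sum_{2^j<t}c_j\|w_t-w_{t-2^j}\|^2 .
\end{equation}
For an interval $I$, let $\omega(I)$ be the diameter of $\{w_t:t\in I\}$.

\begin{lemma}\label{lem:learner}
If $\|g_t\|\le1$ for all $t$, then for every $u\in D$,
\begin{equation}\label{eq:regret}
\sum_{t=1}^n\langle g_t,w_t-u\rangle\le4\gamma_{n+1}+\sum_{t=2}^{n+1}\Big(\frac1{\gamma_t}-\frac{\gamma_t}4E_t\Big).
\end{equation}
Further, every family of disjoint intervals in $[1,n]$ satisfies $\sum_I\omega(I)^2\le4(1+\log_2n)^4\sum_{t\le n}E_t$.
\end{lemma}
\begin{proof}
Put $d_t=\|w_t-u\|^2\in[0,4]$. Optimality of $w_t$ and Young's inequality give, respectively,
\[
\langle g_{t-1},w_t-u\rangle\le\frac{\gamma_t}2\sum_{2^j<t}c_j(d_{t-2^j}-d_t)-\frac{\gamma_t}2E_t,
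\qquad
\langle g_{t-1},w_{t-1}-w_t\rangle\le\frac1{\gamma_t}+\frac{\gamma_t}4E_t .
\]
Add these and sum over $2\le t\le n+1$. Along each residue class modulo $2^j$, summation by parts bounds $\sum_t\gamma_t(d_{t-2^j}-d_t)$ by $4\gamma_{n+1}$. Since $\sum_j2^jc_j<2$, we obtain (\ref{eq:regret}).

The second claim follows by dyadic chaining. Let
\[
F(I)=\sum_{t\in I}\sum_{2^j<t}2^{-j}\|w_t-w_{t-2^j}\|^2\le(1+\log_2n)^2\sum_{t\in I}E_t .
\]
By Jensen's inequality, the averages of $w$ over adjacent windows of length $2^j$ in $I$ differ by at most $\sqrt{F(I)}$. Repeated halving shows that each point of such a window is within $j\sqrt{F(I)}/2$ of its average. Two overlapping windows of dyadic length cover $I$, so $\omega(I)\le2\sqrt{F(I)}\log_2n$. Square and sum.
\end{proof}

\subsection{Matching Upper Bounds}

\begin{theorem}\label{thm:upper}
Fix $0<\beta\le1$. There is a method with $T=O(\epsilon^{-2})$ queries whose last query has expected error at most $\epsilon$ under any stochastic oracle, and whose $\beta$-roughness is surely at most
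\[
(\ln(1/\epsilon))^{O(1)}\ \text{ if }\beta<\tfrac12,\qquad\qquad
\epsilon^{-(2\beta-1)}\exp\big((1+o(1))S(\epsilon)\big)\ \text{ if }\beta\ge\tfrac12 .
\]
\end{theorem}
\begin{proof}
For $\beta>1/2$, the $\beta$-roughness is at most $T^{\beta-1/2}$ times the $\frac12$-roughness. So assume $\beta\le1/2$. Take $n=\lceil49/\epsilon^2\rceil$ and $T=2n$. Run Algorithm \ref{alg:nested} with the learner (\ref{eq:learner}) and $\gamma_t=\sqrt n$. Below, $\tilde O$ hides fixed powers of $\ln n$.

\paragraph{Error and oscillation.} Let $G_t$ be the conditional mean of $g_t$, and let $M=\sum_t\langle G_t-g_t,w_t-\x\rangle$. Theorem \ref{thm:nested} and (\ref{eq:regret}) give
\[
0\le n\big(\cL(y_n)-\cL(\x)\big)\le5\sqrt n-\frac{\sqrt n}4\sum_{t\le n}E_t+M .
\]
Hence $y_n$ has expected error at most $5/\sqrt n$. The martingale increments of $M$ are bounded by $4$, so Azuma's inequality gives $M\le\sqrt{32n\ln n}$ with probability at least $1-1/n$. Call this event $\mathcal G$. On $\mathcal G$, Lemma \ref{lem:learner} gives $\sum_I\omega(I)^2=\tilde O(1)$ for every family of disjoint intervals.

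\paragraph{The tree.} Given integers $K_k\ge2$, split each non-singleton node $I$ at depth $k$ from left to right. Once $p$ elements have been assigned, give the next child $\max(1,\lfloor p/K_k\rfloor)$ elements, or all the remaining ones if there are fewer. Then $I$ has $O(K_k\ln n)$ children. Each child that is not a leaf has share at most $1/K_k$ and size at most $|I|/K_k$. In particular, the depth of the tree is $O(\ln n)$.

Let $\pi(I)$ be the product of the shares on the path from the root to $I$. Let $I_i$ be the children of $I$ and $p_i$ their cumulative sizes. For $0<\theta\le1$,
\[
\sum_is(I_i)|I_i|^\theta\le\sum_i(p_i-p_{i-1})p_i^{\theta-1}\le|I|^\theta/\theta .
\]
Iterating this inequality yields
\begin{equation}\label{eq:weights}
\sum_{I\text{ at depth }k}\pi(I)\le n^\theta\theta^{-k}.
\end{equation}

\paragraph{The moves.} For $t\ge2$, let $I'$ be the largest node that begins at $t$, and let $I$ be its parent. Then $z_t^{I'}=w_t$, and $z_{t-1}^I$ is the average of $w$ over the part of $I$ before $t$. So $z_t^I-z_{t-1}^I=s(I')(w_t-z_{t-1}^I)$. Each further step toward the root multiplies this difference by a share. Thus
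\[
d_t:=\|y_t-y_{t-1}\|\le\pi(I')\,\omega(I).
\]
Put $r=1/(1+\beta)$ and $q=2/(1+2\beta)$, so that $1/r=1/q+1/2$. Group the times $t$ by the depth $k$ of $I$, and apply H\"older's inequality within each group. Each $I'$ occurs at most once, and each $I$ occurs $O(K_k\ln n)$ times. On $\mathcal G$ we obtain
\begin{equation}\label{eq:moves}
\Big(\sum_td_t^r\Big)^{1/r}\le\tilde O(1)\cdot\max_k\ \sqrt{K_k}\,\Big(\sum_{I'\text{ at depth }k+1}\pi(I')^q\Big)^{1/q}.
\end{equation}

Let $b=\lceil\ln n\rceil$. If $\beta<1/2$, then $q>1$. Take every $K_k$ equal to $K=\lceil b^{1/(q-1)}\rceil$. Nodes at depth $k+1$ have $\pi\le K^{-k}$. By (\ref{eq:weights}) with $\theta=1/b$, the last sum in (\ref{eq:moves}) is $O(K^{-k(q-1)}b^{k+1})=O(b)$. So (\ref{eq:moves}) is $\tilde O(1)$.

If $\beta=1/2$, then $q=1$. Take $J=\lceil\sqrt{2\ln n/\ln b}\,\rceil$ and $K_k=b^{J-k}$ for $k<J$. Since $K_0\cdots K_{J-1}\ge n$, every node at depth $J$ is a leaf. By (\ref{eq:weights}) with $\theta=b^{-1/2}$, the right side of (\ref{eq:moves}) is at most
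\[
\tilde O(1)\,e^{\sqrt b}\,b^{(J+1)/2}=\exp\Big((1+o(1))\sqrt{\tfrac12\ln n\ln\ln n}\Big)=\exp\big((1+o(1))S(\epsilon)\big).
\]
In either case, let $\Lambda$ be $32$ times the deterministic bound just obtained.

\paragraph{The path.} Start at $x_1=y_1$. Travel along the segment from $y_{t-1}$ to $y_t$ in
\[
m=\max\big(1,\lceil T(8d_t/\Lambda)^r\rceil\big)
\]
steps, ignoring the answers at intermediate points. Give step $i$ the length $c\min(i,m+1-i)^\beta$, where $c$ makes the lengths sum to $d_t$. After reaching $y_n$, stay there. Stop at time $T$ in any case.

Since $\sum_i\min(i,m+1-i)^\beta\ge m^{1+\beta}/4$, we have $c\le\Lambda/(2T^{1+\beta})$. This proves (\ref{eq:rough}) for two times in the same move. For any other pair $s<t$, each of $v_s$ and $v_t$ is either zero or belongs to a step with $\min(i,m+1-i)\le t-s$. Both then have norm at most $\Lambda(t-s)^\beta/(2T^{1+\beta})$, so (\ref{eq:rough}) holds surely.

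On $\mathcal G$, the path reaches $y_n$ by time $n+T4^{-r}\le T$. Off $\mathcal G$, the error is at most $2$. The expected error is therefore at most $5/\sqrt n+2/n\le\epsilon$.
\end{proof}

An exact oracle is a special case of a stochastic one, so Theorems \ref{thm:chain}, \ref{thm:lower} and \ref{thm:upper} together prove (\ref{eq:main}).

\section{Anytime Guarantees}\label{sec:anytime}

Theorem \ref{thm:upper} controls only the error of the last query. We now require the optimal rate at every query, as the original conversion provides. In this setting the largest velocity change and the average velocity change behave differently. For integers $A\ge2$ and $1\le\tau\le T/2$, define
\[
W_{\max}=T\max_{T<t\le AT}\|v_t-v_{t-\tau}\|,\qquad W_{\rm avg}=\frac1{A-1}\sum_{T<t\le AT}\|v_t-v_{t-\tau}\| .
\]
These are the largest and the average change at lag $\tau$, in units of $1/T$.

\begin{theorem}\label{thm:anyupper}
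Fix $A$, and run the anytime conversion $x_t=\frac1t\sum_{i\le t}w_i$ with a stochastic oracle. Each of the following learners gives expected error $O(1/\sqrt t)$ at every $t$.
\begin{enumerate}
\item Projected gradient descent with steps $1/\sqrt t$, for which $W_{\max}=O(\min(1,\tau/\sqrt T))$ surely.
\item The learner (\ref{eq:learner}) with $\gamma_t=\sqrt t$, for which $\E[W_{\rm avg}]=O(\sqrt{\tau/T}\,\ln(2\tau))$.
\end{enumerate}
\end{theorem}
\begin{proof}
Both learners have regret $O(\sqrt t)$, so Theorem \ref{thm:nested} gives the error bounds. Since $v_t=(w_t-x_{t-1})/t$, for $T<t\le AT$ we have
\[
T\|v_t-v_{t-\tau}\|\le\|w_t-w_{t-\tau}\|+O(\tau/T).
\]
This proves the first claim.

For the second, the expected regret against $\x$ is nonnegative by Theorem \ref{thm:nested}. Thus (\ref{eq:regret}) gives $\sum_{t\le AT}\sqrt t\,\E[E_t]=O(\sqrt T)$. For $2^j\le T/2$, Cauchy--Schwarz yields
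\[
\frac1T\sum_{T/2<t\le AT}\E\|w_t-w_{t-2^j}\|=O\big((j+1)\sqrt{2^j/T}\big).
\]
Expand $\tau$ in binary and apply the triangle inequality.
\end{proof}

The first bound is optimal, and the second is optimal up to its logarithm. The gap between them arises because an anytime method must brake quickly when the loss suddenly rises.

\begin{theorem}\label{thm:anylower}
Suppose a method has error at most $C/\sqrt t$ at every $t$ on every instance, and let $A=\lceil16C^2\rceil+4$. There is $c>0$, depending only on $C$, such that for all large $T$ and all $A\le\tau\le T/2$:
\begin{enumerate}
\item some instance has $W_{\max}\ge c\min(1,\tau/\sqrt T)$;
\item some instance has $W_{\rm avg}\ge c\sqrt{\tau/T}$.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first claim, let $T'=(A-1)T$ and $h=1/(2\sqrt T)$. Run the chain with $2T$ one-step periods having $b_k=h$. All of them have $\delta_k=0$. Follow them by one period with $b_k=1/2$ that lasts until $T'$. Its piece is $h(1-2\lambda(x))$, where $\lambda(x)=-\langle e_{2T+1},x\rangle$. The error at $T'$ is at most $h/2$, so $\lambda(x_{T'})\ge1/4$.

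Put $\nu=1/(8T')$, and let $s\le T'$ maximize $\lambda(x_s)-\nu s$. The maximum is positive, so $s>2T$. For $t\le s$ we have $\lambda(x_s)-\lambda(x_t)\ge\nu(s-t)$.

Now append the piece $\lambda(x)-\lambda(x_s)$ to the list. It is nonpositive at $x_1,\dots,x_s$, so the method makes the same first $s$ queries on the new instance. The new minimum is at most $\cL(0)=h$. Every later query on this instance therefore satisfies $\lambda(x_t)-\lambda(x_s)\le(C+1)/\sqrt T$.

Let $k=\lceil2(C+1)/(\nu\tau\sqrt T)\rceil$ and $M=k\tau$. Then $M\le T$ for large $T$, and
\[
-\sum_{t=s+1}^{s+M}\lambda(v_t-v_{t-M})=2\lambda(x_s)-\lambda(x_{s-M})-\lambda(x_{s+M})\ge\nu M-\frac{C+1}{\sqrt T}\ge\frac{\nu M}2 .
\]
The left side is a sum of $Mk$ terms of the form $-\lambda(v_t-v_{t-\tau})$ with $T<t\le AT$. One of them is at least $\nu/(2k)$, which proves the claim.

For the second claim, run the chain with $T$ one-step periods having $b_k=1/\sqrt{2T}$. Cover $(T,AT]$ by at most $AT/\tau$ further periods of length at most $\tau$, having $b_k=b:=\sqrt{\tau/(2AT)}\ge1/\sqrt{2T}$. During such a period $\langle e_k,v_{t-\tau}\rangle=0$, so $\delta_k$ is at most the sum of $\|v_t-v_{t-\tau}\|$ over the period. Lemma \ref{lem:chain} gives
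\[
\frac{1}{4\sqrt T}\ge\frac C{\sqrt{AT}}\ge\frac1{\sqrt{2T}}\Big(1-\frac{(A-1)W_{\rm avg}}b\Big).
\]
Hence $(A-1)W_{\rm avg}\ge b/2$.
\end{proof}

\section{Conclusion}

The stability obtained by querying running averages can be improved by half a derivative at subpolynomial cost, and by no more. At that threshold the optimal constant is $\exp((1+o(1))S(\epsilon))$, and it is attained with the optimal order of stochastic gradient queries. If every query must be accurate, the improvement survives on average but not in the worst case.

Several questions remain. Our lower bounds are for deterministic methods in high dimension, and the hinges of Lemma \ref{lem:amplify} depend on the path, so randomized methods need a further argument. We have not determined the power of the logarithm for $\beta<1/2$, whether the constant $1/2$ in Corollary \ref{cor:smooth} is sharp, or whether the logarithm in Theorem \ref{thm:anyupper} is necessary.

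\begin{thebibliography}{99}
\bibitem[Carmon et al.(2020)]{ball} Y.~Carmon, A.~Jambulapati, Q.~Jiang, Y.~Jin, Y.~T. Lee, A.~Sidford, and K.~Tian. Acceleration with a ball optimization oracle. \emph{NeurIPS}, 2020.
\bibitem[Cutkosky(2019)]{cutkosky} A.~Cutkosky. Anytime online-to-batch conversions, optimism, and acceleration. arXiv:1903.00974, 2019.
\bibitem[Defazio et al.(2024)]{defazio} A.~Defazio, X.~Yang, H.~Mehta, K.~Mishchenko, A.~Khaled, and A.~Cutkosky. The road less scheduled. \emph{NeurIPS}, 2024.
\bibitem[Doikov and Nesterov(2020)]{dn} N.~Doikov and Y.~Nesterov. Contracting proximal methods for smooth convex optimization. \emph{SIAM Journal on Optimization}, 2020.
\bibitem[Guzm\'an and Nemirovski(2015)]{gn} C.~Guzm\'an and A.~Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{Journal of Complexity}, 2015.
\bibitem[Joulani et al.(2020)]{joulani} P.~Joulani, A.~Raj, A.~Gy\"orgy, and C.~Szepesv\'ari. A simpler approach to accelerated optimization: iterative averaging meets optimism. \emph{ICML}, 2020.
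\bibitem[Kavis et al.(2019)]{kavis} A.~Kavis, K.~Y. Levy, F.~Bach, and V.~Cevher. UniXGrad: a universal, adaptive algorithm with optimal guarantees for constrained optimization. \emph{NeurIPS}, 2019.
\bibitem[Lucas et al.(2019)]{lucas} J.~Lucas, S.~Sun, R.~Zemel, and R.~Grosse. Aggregated momentum: stability through passive damping. \emph{ICLR}, 2019.
\bibitem[Mart\'inez-Rubio and Guzm\'an(2026)]{mrg} D.~Mart\'inez-Rubio and C.~Guzm\'an. Stable movement for nondual Lipschitz convex optimization: efficiency and nearly optimal oracle rates. arXiv:2609.20701, 2026.
\bibitem[Nemirovski(1994)]{nemirovski} A.~Nemirovski. On parallel complexity of nonsmooth convex optimization. \emph{Journal of Complexity}, 1994.
\bibitem[Nesterov and Shikhman(2015)]{ns} Y.~Nesterov and V.~Shikhman. Quasi-monotone subgradient methods for nonsmooth convex minimization. \emph{Journal of Optimization Theory and Applications}, 2015.
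\bibitem[Sherman and Koren(2021)]{sherman} U.~Sherman and T.~Koren. Lazy OCO: online convex optimization on a switching budget. arXiv:2102.03803, 2021.
\bibitem[Wang et al.(2021)]{wang} G.~Wang, Y.~Wan, T.~Yang, and L.~Zhang. Online convex optimization with continuous switching constraint. arXiv:2103.11370, 2021.
\end{thebibliography}

\end{document}
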